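# EVERY MATRIX FACE HAS A NEWTON–SCHULZ: THE COST OF SPECTRAL STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon is usable because its update can be built from a few matrix products. MultiNormStep extends that update to every nonnegative mixture of Schatten norms, but supplies no solver for the resulting matrix steps. We show that all of them have one. For every weight profile, the step can be computed to relative error $\epsilon$ on singular values in $[1/\kappa,1]$ with $O(\log(\kappa/\epsilon))$ products and no SVD or inverse. The constant is absolute and the order is optimal.

The positive weights are what make high accuracy cheap. An $\epsilon$-steepest direction for a matrix with $n$ columns costs $O(\log^2(n/\epsilon))$ products for any mixture. Over all unitarily invariant norms, and already over Orlicz balls, the worst case is $\min\{n^{1/3},\epsilon^{-1/6}\}$ up to logarithms. At fixed accuracy this gap disappears: every unitarily invariant norm costs at most $(1+o(1))\log_2 n$ products, and Muon itself needs that many, even with coefficients tuned to the input. All results are in exact arithmetic.

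## 1 INTRODUCTION

Every norm defines a steepest-descent optimizer (Bernstein & Newhouse, 2024). On matrices, the practical choice is much narrower, because the steepest direction is usually defined through a singular value decomposition. The spectral norm is the best-known exception. Its direction $UV^\top$ can be approximated by the Newton–Schulz iteration, which uses only matrix products, and this is how Muon runs (Jordan et al., 2024).

MultiNormStep (Anonymous, 2027) proposes a far larger family. A Young function with nonnegative weights defines a trust region and a *link* $h$:

$$
\phi(s)=\sum_{p\ge2}w_ps^p,\qquad \sum_j\phi(\sigma_j(\Delta))\le R,\qquad h=(\phi')^{-1}. \tag{1}
$$

For $G=U\Sigma V^\top$, the best aligned point of this region is $U\,h(\Sigma/\lambda)V^\top$, where $\lambda$ is a Lagrange multiplier. That paper calls this the *matrix face* of the step. It trains only with the coordinatewise version, and leaves an efficient matrix solver open.

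A particular link, such as $x/(1+x)$ or $\ln(1+x)$, can be handled by combining classical iterations. A general profile is different. Its link has no formula and can have many sharp bends. If the weights are ever to be tuned or learned, the solver must cover all of them. We therefore ask which spectral geometries can be reached with few matrix products. Table 1 gives the answer.

**Table 1:** Number of matrix products. Lower bounds refer to the worst geometry in each row.

| geometry | upper bound | lower bound |
|---|---|---|
| any weight profile, $\lambda$ given | $O(\log(\kappa/\epsilon))$ | $\Omega(\log(\kappa/\epsilon))$ |
| any weight profile, $R$ given | $O(\log^2(n/\epsilon))$ | $(1-o(1))\log_2n$ |
| any unitarily invariant norm | $\tilde O(\min\{n^{1/3},\epsilon^{-1/6}\})$ | $\Omega(\min\{n^{1/3},\epsilon^{-1/6}\})$ |
| the same, $\epsilon$ fixed | $(1+o(1))\log_2n$ | $(1-o(1))\log_2n$ |
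| Schatten-$p$, $p>2$, $\epsilon$ fixed | $(1-\frac1p+o(1))\log_2n$ | $(1-\frac1p-o(1))\log_2n$ |

**Contributions.**

- **A solver for every weight profile.** We prove a regularity theorem for inverses of positive power sums and turn it into an algorithm of optimal order (§3.2).
- **A reduction from matrices to vectors for every norm.** At fixed accuracy, one vector steepest-descent step and $(1+o(1))\log_2n$ products give the matrix step (§3.3).
- **Sharp limits.** We determine the leading constant in the dimension and the worst-case exponent in the accuracy (§4).

## 2 RELATED WORK

**Polar factors and inverses.** Polar Express finds the best composition of fixed-degree odd polynomials for the polar factor (Amsel et al., 2026a). Du & Su (2026) use polynomial circuits for the same task. Amsel et al. (2026b, §6.3) pose the sign-function problem in the cost model used here, and Sao (2026) obtains about $1.54\log_2k$ products for an approximate Neumann series of length $k$. Yang et al. (2026) and Topollai & Choromanska (2026) adapt such iterations to the input. These works treat specific functions. We know of no earlier logarithmic bound that is uniform over weight profiles or over norms.

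**Other spectral maps.** Massena et al. (2026) approximate Schatten-$p$ steps by a binomial series around the polar factor. Contour methods treat functions analytic off the negative axis, but use shifted inverses (Hale et al., 2008). The links in (1) share no such domain of analyticity. Musco et al. (2018) estimate spectral sums from soft histograms on a randomly shifted grid. We use histograms to construct a feasible update.

**Borrowed tools.** We use the polynomial evaluation scheme of Paterson & Stockmeyer (1973), scaling and squaring (Higham, 2008), and the bounded-distortion argument of one-dimensional dynamics (de Melo & van Strien, 1993). The lower bounds use sign-pattern counting (Warren, 1968; Goldberg & Jerrum, 1995) and nets (Haussler & Welzl, 1987). The upper bound in Theorem 4 uses bit extraction (Bartlett et al., 1998; Yarotsky, 2018).

## 3 METHOD: STEEPEST DESCENT FROM MATRIX PRODUCTS

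### 3.1 Preliminaries and motivation

**The problem.** Let $G\in\mathbb R^{m\times n}$ be nonzero, with $m\ge n\ge2$ and thin SVD $U\,\mathrm{diag}(\sigma)V^\top$. A unitarily invariant norm is a symmetric norm of the singular values. We write $\|\cdot\|$ for both, normalize $\|e_1\|=1$, and write $\|\cdot\|_*$ for the dual. Throughout, $0<\epsilon\le1/8$. Call $\Delta$ **$\epsilon$-steepest** if

$$
\|\Delta\|\le1,\qquad \langle G,\Delta\rangle\ge(1-\epsilon)\|G\|_*. \tag{2}
$$

If $G$ is the gradient of a function that is $\beta$-smooth in this norm, a step of length $\langle G,\Delta\rangle/\beta$ along $-\Delta$ decreases it by at least $(1-\epsilon)^2\|G\|_*^2/(2\beta)$.

Put

$$L=\log_2(n/\epsilon),\qquad d_*=\|(1,\dots,1)\|_*\in[1,n].$$

For Schatten-$p$, $d_*=n^{1-1/p}$.

**The cost model.** A *program* starts from $G$ and identity matrices. It forms linear combinations, transposes and products, and only the products are counted. An *adaptive* program may also read Frobenius inner products of stored matrices and choose its coefficients by any scalar computation.

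**A logarithmic scale.** All our programs begin by computing $Y\approx\frac12\ln(G^\top G+4^{-K}I)$. To do so, they iterate $y\mapsto4y(1-y)$ a total of $K$ times. A linear combination of the iterates roughly approximates a small power of the input. Correcting it to a fixed accuracy takes only $o(K)$ further products (App. A).

### 3.2 Every weight profile

Let $\mathcal H$ be the set of finite, positive pointwise limits on $(0,\infty)$ of links of finite profiles. Real exponents $p\ge2$ are allowed. By truncation, $\mathcal H$ contains the link of every series (1) that converges near zero. It also contains Muon's constant link and the clipping link $\min\{x,1\}$. It is closed under $h\mapsto c\,h(\cdot/\lambda)$, so we absorb $\lambda$ into $h$.

**Theorem 1** (Weighted families). *The following hold with absolute constants.*

*(a) Let $h\in\mathcal H$, $\kappa\ge4$, $K=\log_2\kappa$ and $E=\log_2(K/\epsilon)$. There is an odd polynomial $P$ with*

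$$
0\le P\le h\ \text{ on }(0,1],\qquad P\ge(1-\epsilon)h\ \text{ on }[1/\kappa,1], \tag{3}
$$

*such that a program with fixed coefficients computes $UP(\Sigma)V^\top$ using*

$$\boxed{K+O\big(\sqrt{KE}+E\big)=O(\log(\kappa/\epsilon))}$$

*products.*

*(b) For some $h\in\mathcal H$, every odd polynomial satisfying (3) needs at least $K+\frac12\log_2(1/\epsilon)-O(1)$ products.*

*(c) For every ball (1) with prescribed radius, an adaptive program finds an $\epsilon$-steepest direction with $\log_2d_*+O(E\sqrt{LE}+E^2)=O(L^2)$ products, where now $E=\log_2(L/\epsilon)$.*

**Why positive weights help.** On log–log axes, a link is concave with slope in $[0,1]$. Positive weights force a sharp bend to be followed by a large drop in the slope. The slope cannot drop many times before it becomes negligible. This bounds the total resolution needed by all bends together (Lemma 5).

**One coordinate for all bends.** We build a tree of polynomials that zoom in on the bends, at constant cost per node. Their sum is a new coordinate in which the link is analytic in a neighborhood of constant width. One polynomial in that coordinate finishes the computation (Lemma 6).

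### 3.3 Every unitarily invariant norm

A *vector oracle* takes $g\ge0$ in $\mathbb R^n$ and returns $x\ge0$ with $\|x\|\le1$ and $\langle g,x\rangle=\|g\|_*$.

**Theorem 2** (From vectors to matrices). *For every unitarily invariant norm and every $G$, a deterministic adaptive program finds an $\epsilon$-steepest direction with*

$$\log_2d_*+O\big(\sqrt{L/\epsilon}\,\log(L/\epsilon)\big)$$

*products. It uses the norm only through $d_*$ and one call to the vector oracle.*

No spectral gap is assumed. The program builds a soft histogram of $Y$ whose $M^2$ bins are products of $M$ coarse and $M$ fine windows. All bin counts are then inner products, so they cost no further products. The oracle's answer is carried back to the spectrum by a doubly substochastic map, which preserves feasibility in every symmetric norm (App. C).

## 4 LOWER BOUNDS

The lower bounds below hold even if the coefficients are chosen with full knowledge of $G$.

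**Theorem 3** (Dimension). *Fix $2<p\le\infty$ and let $1/p+1/q=1$. For all large $n$ there is an $n\times n$ matrix $G$ such that any program whose output satisfies*

$$\|\Delta\|_{S_p}\le1,\qquad\langle G,\Delta\rangle\ge(\ln n)^{-2}\|G\|_{S_q}$$

*uses at least $(1-1/p)\log_2n-O_p(\log\log n)$ products.*

Together with Theorem 2, this shows that at fixed accuracy no unitarily invariant geometry costs more than Muon's, to leading order.

It also settles the two balls singled out by MultiNormStep: the sigmoid ball, with $\phi(s)=-s-\ln(1-s)$, and the log ball, with $\phi(s)=e^s-1-s$. Take $R$ proportional to $n$, as in that paper's calibration. Each ball then lies between spectral balls of radii $c$ and $C\ln n$. Theorem 3 with $p=\infty$ applies after rescaling, so both cost $(1+o(1))\log_2n$ products at fixed accuracy.

**Theorem 4** (Accuracy). *Let $\mu=\min\{n^{1/3},\epsilon^{-1/6}\}$.*

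*(a) For some convex Young function, radius and matrix $G$, an $\epsilon$-steepest direction for the Orlicz ball needs $c\mu-O(1)$ products, where $c>0$ is absolute.*

*(b) For every unitarily invariant norm, a randomized adaptive program finds an $\epsilon$-steepest direction with probability at least $1-\epsilon$, using $\mu L^{O(1)}$ products.*

For $n\approx\epsilon^{-1/2}$, general Young functions therefore need a power of $1/\epsilon$ products, while nonnegative mixtures need $O(\log^2(1/\epsilon))$.

**Remark 1** (Scope). These are product counts in exact arithmetic. We have not optimized constants and make no claim about low precision or wall-clock time. Theorem 4(b) uses very long numbers and serves to show that the exponent $1/6$ is exact in this model. The lower bounds do not cover algorithms that manipulate individual matrix entries.

## 5 CONCLUSION

Every nonnegative mixture of Schatten norms has a product-only solver of logarithmic length. Convexity of the Young function alone does not give this at high accuracy. At fixed accuracy, every unitarily invariant norm is as cheap as Muon to leading order. Two questions remain: whether the constructions can be made stable in low precision, and whether the prescribed-radius bound in Theorem 1(c) can be reduced to $O(L)$.

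## A THE LOGARITHMIC SCALE

The *cost* of a polynomial is the number of products needed to compute it from $1$ and its variable, with linear combinations free. The cost of a composition is at most the sum of the costs. A polynomial of cost $k$ has degree at most $2^k$.

The letters $c,C$ denote positive absolute constants. In Lemma 3 and in the proofs of the theorems, $\eta$ is a sufficiently small absolute multiple of $\epsilon$.

**Lemma 1** (Classical tools). *Let $\eta,\gamma,\xi\in(0,1/2]$, $B\ge1$ and $\Gamma\ge2$.*

*(a) A polynomial of degree $D$ has cost $O(\sqrt D)$.*

*(b) Some polynomial of cost $O(\log(1/\gamma)+\log\log(2/\xi))$ maps $[-2,2]$ into $[0,1]$, is at most $\xi$ on $[-2,-\gamma]$, and is at least $1-\xi$ on $[\gamma,2]$.*

*(c) Some polynomial $\mathrm{Exp}$ of cost $O(\log(B/\eta))$ satisfies $e^{v-\eta}\le\mathrm{Exp}(v)\le e^v$ on $[-B,B]$. Sine and cosine can be approximated there within $\eta$ at the same cost.*

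*(d) On a positive interval with endpoint ratio $\Gamma$, one can approximate $y^{-1/2}$ within a factor $e^\eta$ at cost $O(\log\Gamma+\log\log(2/\eta))$, and $\ln y$ within $\eta$ at cost $O(\log(\Gamma/\eta))$.*

*Proof.* Part (a) is due to Paterson & Stockmeyer (1973).

The map $x\mapsto x^+=x(3-x^2)/2$ is an odd increasing bijection of $[-1,1]$. It multiplies $x\in(0,1/2]$ by at least $11/8$, and $1-x^+\le\frac32(1-x)^2$. Iterating and rescaling gives (b). The same map governs $x=z\sqrt y$ under $z\mapsto z(3-yz^2)/2$, which gives the inverse square root.

For (c), compute $(1+v/2^k)^{2^k}$ and $(1+iv/2^k)^{2^k}$ by repeated squaring, with $2^k\ge2B^2/\eta$.

For the logarithm, rescale so that $y\in[1,\Gamma]$. Put $j_0=\lceil\log_2(8\ln\Gamma)\rceil$ and $\eta'=2^{-j_0-2}\eta$. Take $j_0$ successive inverse square roots, each within a factor $e^{\eta'}$. The $j$th result has $|\ln y_j|\le2^{-j}\ln\Gamma+2\eta'$. A Taylor polynomial of degree $O(\log(1/\eta'))$ therefore gives $\ln y_{j_0}$ within $\eta'$. Multiplying by $(-2)^{j_0}$ gives $\ln y$ within $3\cdot2^{j_0}\eta'\le\eta$. The total cost is

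$$O\big(\log\Gamma+j_0\log\log(2/\eta')+\log(1/\eta')\big)=O(\log(\Gamma/\eta)).\qquad\square$$

**Lemma 2** (Fast logarithm). *For an integer $K\ge2$ and $0<\eta\le1/2$, some polynomial $\ell$ of cost $K+O(\sqrt{K\log K}+\log(1/\eta))$ satisfies*

$$\big|\ell(a)-\tfrac12\ln(a+4^{-K})\big|\le\eta\qquad(0\le a\le1).$$

*Proof. Step 1: a rough small power.* Put $y_0=a$ and $y_{j+1}=4y_j(1-y_j)$. For an integer $N\ge2$, let $\theta=4^{-1/N}$ and form the Weierstrass-type sum

$$w=\theta^K+\sum_{j=0}^K\theta^jy_j .$$

This costs $K$ products. Let $i\le K$ be the largest index with $4^ia\le1$. Then $\tilde a=a+4^{-K}$ lies in $[\frac14,2]\cdot4^{-i}$.

We have $0\le y_j\le\min\{1,4^{j-i}\}$, $\theta\ge1/2$ and $1-\theta\ge1/N$. Summing two geometric series gives $w\le(N+3)\theta^i$.

If $i<K$, write $a=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$. Then $2^i\vartheta\in[\frac12,\frac\pi2]$, so $y_i=\sin^2(2^i\vartheta)\ge1/5$. If $i=K$, the constant term of $w$ equals $\theta^i$. In both cases,

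$$\theta^i/5\le w\le(N+3)\theta^i.$$

*Step 2: correction.* The range of $w$ has log-ratio $O(K/N+\log N)$. By Lemma 1(d), a polynomial $z$ within a factor 2 of $1/w$ costs that many further products. Since $\theta^{iN}=4^{-i}$, the range of $y=\tilde az^N$ has log-ratio $O(N\log N)$.

The identity $\ln\tilde a=\ln y-N\ln z$ is exact. Approximate its two logarithms within $\eta$ and $\eta/N$. The cost beyond Step 1 is $O(K/N+N\log N+\log(1/\eta))$. Take $N=1+\lceil\sqrt{K/\log K}\rceil$. ∎

**Lemma 3** (Common first phase). *With $\log_2d_*+O(\sqrt{L\log L}+\log(1/\eta))$ products, one can compute matrices $W$ and $Y=V\mathrm{diag}(u)V^\top$ with the following properties. All $u_j$ lie in a known interval $J\subset(-\infty,1]$ with $2\le|J|=O(L)$. The vector $g=(e^{u_j})_j$ has $1/3\le\|g\|_*\le en$. If*

$$y\ge0,\qquad\|y\|\le1,\qquad\langle g,y\rangle\ge(1-O(\eta))\|g\|_*, \tag{4}$$

*then $\Delta=W\,V\mathrm{diag}(y)V^\top$ is $O(\eta)$-steepest.*

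*Proof.* Square $G^\top G$ a total of $\lceil\log_2\log_2n\rceil$ times and take the trace. This determines $\sigma_1$ within a factor 2, so we may rescale to $1/2\le\sigma_1\le1$.

Let $K=\lceil\log_2(d_*/\eta)\rceil$, $\delta=2^{-K}$, $J=[-K,1]$ and $\tilde\sigma_j=(\sigma_j^2+\delta^2)^{1/2}$. Set

$$Y=\ell(G^\top G),\qquad W=e^{-\eta}G\,\mathrm{Exp}(-Y).$$

Then $W=U\mathrm{diag}(o)V^\top$ with $e^{-3\eta}\sigma_j/\tilde\sigma_j\le o_j\le1$, so $\|\Delta\|\le1$. Since $\sigma_j^2/\tilde\sigma_j\ge\tilde\sigma_j-\delta$ and $\sum_jy_j\le d_*$,

$$\langle G,\Delta\rangle\ge e^{-4\eta}\langle g,y\rangle-\eta.$$

Finally, $\|g\|_*\ge e^{-\eta}\|G\|_*$ and $\|G\|_*\ge1/2$. ∎

## B PROOF OF THEOREM 1

### B.1 Regularity of the links

We use a standard quantitative inverse function theorem.

**Lemma 4.** *Let $F$ be analytic on $|\zeta|\le d$, with $F(0)=0$, $|F|\le B$ and $|F'(0)|d\ge\gamma B>0$. The local inverse of $F$ extends analytically to $|z|<\gamma^2B/8$, with values in $|\zeta|<d/4$.*

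*Proof.* Rescale to $d=B=1$, so that $\gamma\le1$. Cauchy's estimates give $|F(\zeta)-F'(0)\zeta|\le2|\zeta|^2$ for $|\zeta|\le1/2$. On $|\zeta|=\gamma/4$, this remainder plus $|z|$ is less than $\gamma^2/4\le|F'(0)\zeta|$. By Rouché's theorem, $F=z$ has exactly one solution inside that circle, and it is simple. ∎

**Lemma 5** (All bends together are cheap). *Take a finite profile with $1\le p-1\le Q$ for all its exponents. Put*

$$\tau(u)=\ln h(e^u),\qquad\omega(u)=\ln\phi(h(e^u)).$$

*Then $0<\tau'\le1$ and $0<\omega'\le2$. There is a 1-Lipschitz function $\rho:\mathbb R\to[1/Q,1]$ with*

$$\int_{\mathbb R}\Big(\frac1\rho-1\Big)\le3\ln Q \tag{5}$$

*such that, at every real $u$, the Taylor series of $\tau$ and $\omega$ converge on $|z-u|<\rho(u)/500$ and stay within 1 of their values at $u$.*

*Proof. Step 1: a one-sided differential inequality.* Write $\psi(t)=\phi'(e^t)=\sum_qa_qe^{qt}$, with $a_q>0$ and $1\le q\le Q$. Then $\psi(\tau(u))=e^u$. Let $M_k=\psi^{(k)}(\tau(u))$. Positivity and Cauchy–Schwarz give

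$$1\le M_1/M_0\le M_2/M_1\le M_3/M_2\le Q.$$

Thus $\tau'=M_0/M_1$ and $b:=M_1^2/(M_0M_2)$ both lie in $[1/Q,1]$. Differentiating in $u$,

$$(\ln\tau')'=1-\frac1b,\qquad(\ln b)'=\frac{M_0}{M_1}\Big(\frac{2M_2}{M_1}-\frac{M_1}{M_0}-\frac{M_3}{M_2}\Big)\le\frac1b-1.$$

Consequently

$$\int_{\mathbb R}(1/b-1)\le\ln Q,\qquad b'\le1-b. \tag{6}$$

Also $\omega'=(\phi')^2/(\phi\phi'')$, evaluated at $h(e^u)$. This is at most 2, by Cauchy–Schwarz and $p^2\le2p(p-1)$.

*Step 2: the local scale.* Define

$$\rho(u)=\inf_{v\ge u}\big(b(v)+v-u\big)\in[1/Q,\,b(u)].$$

The function $u+\rho(u)$ is nondecreasing. It increases at rate at most 2, because $(b(v)+v)'\le2$. Hence $\rho$ is 1-Lipschitz.

Where $\rho<b$, the function $u+\rho(u)$ is locally constant, so $\rho'=-1$. At a point of differentiability with $\rho=b$, we have $\rho'=b'\le1-b$. In both cases,

$$\frac1\rho-1+(\ln\rho)'\le2\Big(\frac1b-1\Big).$$

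Integrate over any bounded interval and use (6) and $1/Q\le\rho\le1$. This gives (5).

*Step 3: analyticity.* Fix $u$. Put $r=\rho(u)/2$, $t=\tau(u)$ and $d=\tau(u+r)-t\le r$. On $[u,u+r]$ we have $b\ge r$, so $\ln\tau'$ falls by at most 1. Therefore $d\ge r\tau'(u)/e$.

The entire function $F(\zeta)=\psi(t+\zeta)/\psi(t)-1$ has nonnegative Taylor coefficients. Hence $|F|\le F(d)=e^r-1\le2r$ on $|\zeta|\le d$. Also $F'(0)d=d/\tau'(u)\ge r/e$. Lemma 4 gives an inverse on $|z|<\rho(u)/(32e^2)$. It follows that

$$\tau(u+w)=t+\zeta(w),\qquad\zeta(w)=F^{-1}(e^w-1),$$

is analytic for $|w|<\rho(u)/500$, with $|\zeta(w)|<d/4$.

Likewise, $\Phi(\zeta)=\phi(e^{t+\zeta})/\phi(e^t)-1$ has nonnegative Taylor coefficients, with $\Phi(0)=0$ and $\Phi(d)\le e^{2r}-1\le2$. So $|\Phi|\le1/2$ on $|\zeta|\le d/4$. The formula $\omega(u+w)=\omega(u)+\ln(1+\Phi(\zeta(w)))$ finishes the proof. ∎

### B.2 A polynomial coordinate that resolves the bends

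**Lemma 6.** *Let $J$ be a compact interval of length $\Lambda\ge2$, let $0<\eta\le1/2$, and let $\rho:J\to(0,1]$ be 1-Lipschitz. Suppose*

$$S\ge\int_J(1/\rho-1),\qquad S\ge\ln(\Lambda/\eta).$$

*Let $f:J\to\mathbb R$ be real analytic and 2-Lipschitz. Suppose that at each $u\in J$ its Taylor series converges on $|z-u|<\rho(u)/500$ and stays within 1 of $f(u)$. Then $f$ can be approximated on $J$ within $\eta$ at cost $O(S+\sqrt{\Lambda S})$.*

*Proof. Step 1: polynomials that zoom in.* Define

$$\theta(y)=a\int_0^y(1-t^2/100)^4\,dt,$$

with $a$ chosen so that $\theta(1/2)=1$. Then $2\le a\le2.03$. This odd polynomial has $\theta'\ge1.98$ on $[-\frac12,\frac12]$. On $[-9.5,9.5]$ it has $\theta'>0$ and $|\theta|\le10a\cdot\frac{128}{315}<9$.

Let $v_\varnothing$ be the increasing affine map from $J$ onto $[-1,1]$. For each finite word $\alpha$ of signs, set

$$v_{\alpha\pm}=\theta(v_\alpha\mp\tfrac12),\qquad I_\alpha=\{u\in J:|v_\alpha(u)|\le1\}.$$

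Every $v_\alpha$ maps $J$ into $[-9,9]$ with positive derivative, and maps $I_\alpha$ onto $[-1,1]$. The two child intervals split $I_\alpha$ at the zero of $v_\alpha$. Each child polynomial costs $O(1)$ further products.

For $u,u'\in I_\alpha$, the values of the ancestor $i$ generations above $v_\alpha$ differ by at most $2\cdot1.98^{-i}$. Since $\ln\theta'$ is Lipschitz on $[-\frac12,\frac12]$, the chain rule gives $v_\alpha'(u)\le Cv_\alpha'(u')$. Therefore

$$c/|I_\alpha|\le v_\alpha'\le C/|I_\alpha|\quad\text{on }I_\alpha. \tag{7}$$

In particular, each child occupies a fraction of its parent that is bounded away from 0 and 1.

*Step 2: a small tree.* Starting from $J$, split $I_\alpha$ whenever it contains a point with $\rho<\min\{|I_\alpha|,1/4\}$. Let $\mathcal T$ be the resulting finite tree. For a dyadic number $r$, let $N_r$ count the split intervals with length in $(r/2,r]$. Lengths shrink geometrically, so each point lies in $O(1)$ of these intervals.

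For $r\le1/4$, they lie in $\{\rho<2r\}$. Hence

$$\sum_{r\le1/4}N_r\le C\sum_{r\le1/4}\frac{|\{\rho<2r\}|}{r}\le C\int_{\rho<1/2}\frac{du}\rho\le CS.$$

For $r\ge1/2$, each contains an interval of length $1/8$ on which $\rho<1/2$. So $N_r\le CS$. Also $N_r\le C\Lambda/r$, and thus $N_r\le C\sqrt{\Lambda S/r}$. Summing gives $|\mathcal T|=O(S+\sqrt{\Lambda S})$.

Define the coordinate

$$v(u)=u+\sum_{\alpha\in\mathcal T}v_\alpha(u).$$

It has cost $O(|\mathcal T|)$, and $v(J)$ has length $O(\Lambda+S)$. If $u$ lies in the leaf $I_\alpha$, then $\rho(u)\ge\min\{|I_\alpha|,1/4\}$. By (7) and $v'\ge1$,

$$v'(u)\ge c/\rho(u). \tag{8}$$

*Step 3: complex distortion.* The derivative $\theta'$ has a positive minimum on $[-9.5,9.5]$. So there is an absolute $C_0$ with

$$|\theta(y+\zeta)-\theta(y)|\le\theta'(y)|\zeta|e^{C_0|\zeta|}$$

for real $|y|\le9.5$ and complex $|\zeta|\le1$.

Fix $u\in J$ and a small absolute $c_1>0$. Let $|z-u|\le d:=c_1/v'(u)$, and put $e_\alpha=|v_\alpha(z)-v_\alpha(u)|$. Induction down the tree gives

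$$e_\alpha\le v_\alpha'(u)\,d\,\exp\Big(C_0\sum_{\beta\text{ a proper ancestor of }\alpha}e_\beta\Big)\le2v_\alpha'(u)\,d.$$

Indeed, the induction hypothesis bounds the sum in the exponent by $2v'(u)d=2c_1$, and we may assume $2c_1\le1$ and $e^{2C_0c_1}\le2$.

Thus $|v(z)-v(u)|\le2c_1$. By Lemma 4, $v^{-1}$ extends to the disc of radius $c_1/16$ about $v(u)$, with values within $d$ of $u$. By (8), $d<\rho(u)/500$ when $c_1$ is small enough.

*Step 4: approximation.* Subtract a constant so that $|f|\le2\Lambda$. By Step 3, the Taylor series of $f\circ v^{-1}$ at each point of $v(J)$ converges on a disc of radius $c_1/16$, where it is bounded by $2\Lambda+1$. These series agree on overlaps.

Bernstein's theorem (Trefethen, 2019, Thm. 8.2) concerns a function that is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho$. It gives a degree-$D$ approximation on $[-1,1]$ with error at most $2B\varrho^{-D}/(\varrho-1)$.

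After rescaling $v(J)$, we may take $\varrho=1+c/(\Lambda+S)$. So $D=O((\Lambda+S)S)$ suffices, and Lemma 1(a) gives the stated cost. ∎

Lemmas 5 and 6 together show that, on any interval of length $\Lambda\ge2$, both $\tau$ and $\omega$ can be approximated within $\eta$ at cost

$$O\big(S+\sqrt{\Lambda S}\big),\qquad S=3\ln(\Lambda Q/\eta). \tag{9}$$

### B.3 Proof of the theorem

**Part (a).** *Step 1: cap the exponents.* Normalize $h(1)=1$. Put $K'=\lceil\log_2(\kappa/\eta)\rceil$, $J=[-K',1]$ and $\Lambda=|J|$. Pointwise convergence of 1-Lipschitz functions is uniform on $J$. So $\tau(u)=\ln h(e^u)$ is within $\eta$ on $J$ of the function $\tau_0$ of some finite profile.

Let $t_1=\tau_0(1)$, and write that profile as $\psi(t)=\sum_qa_qe^{q(t-t_1)}$, so that $\sum_qa_q=e$. Replace every exponent above $Q=(\Lambda+\ln(2/\eta))/\eta$ by $Q$. The new function $\bar\psi$ satisfies

$$\psi(t)\le\bar\psi(t)\le\psi(t)+e^{1+Q(t-t_1)}\qquad(t\le t_1).$$

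For $u\in J$, it follows that

$$\bar\psi(\tau_0(u)-\eta)\le e^u\big(e^{-\eta}+e^{\Lambda-Q\eta}\big)\le e^u\le\bar\psi(\tau_0(u)).$$

Capping therefore changes $\tau_0$ by at most $\eta$ on $J$. By (9), some polynomial $\tilde\tau$ of cost $O(E+\sqrt{KE})$ is within $3\eta$ of $\tau$ on $J$.

*Step 2: assemble.* Take $\ell$ from Lemma 2 with parameter $K'$, and set

$$P(x)=e^{-4\eta}\,x\,\mathrm{Exp}\big(\tilde\tau(u)-u\big),\qquad u=\ell(x^2).$$

Let $\tilde x=(x^2+4^{-K'})^{1/2}$. Since $\tau(u)-u$ is 1-Lipschitz,

$$e^{-9\eta}\,x\,h(\tilde x)/\tilde x\le P(x)\le x\,h(\tilde x)/\tilde x.$$

The right side is at most $h(x)$, because $h(x)/x$ is nonincreasing. For $x\ge1/\kappa$, the left side is at least $e^{-10\eta}h(x)$, because $h$ is nondecreasing. This proves (3).

Writing $P(x)=x\,q(x^2)$, the output is $G\,q(G^\top G)$. Since $K'=K+O(E)$, the cost is as stated.

**Part (b).** Take $h(x)=\min\{\kappa x/2,1\}$. By (3), the second difference of $P$ at $2/\kappa$, with spacing $8\epsilon/\kappa$, is at most $-2\epsilon$. So $|P''|\ge\kappa^2/(32\epsilon)$ somewhere in $[0,3/4]$.

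Also $|P|\le1$ on $[-1,1]$. Bernstein's inequality for the trigonometric polynomial $P(\sin\vartheta)$ gives $|P''|\le C(\deg P)^2$ on $[0,3/4]$. Hence $\deg P\ge c\kappa/\sqrt\epsilon$, and each product at most doubles the degree.

**Part (c).** *Step 1: simplify the ball.* The balls of the truncated profiles decrease to the given ball. By compactness, one of them is within a factor $e^\eta$ of it. Rescale this finite profile so that $R=1$ and $\phi(1)=1$.

Replace every exponent above $Q=\ln(n/\eta)/\eta$ by $Q$. This shrinks the ball by a factor of at most $e^\eta$. Indeed, for $y$ in the old ball, the new constraint function at $e^{-\eta}y$ is at most $e^{-2\eta}+ne^{-Q\eta}\le1$. It suffices to solve the problem for this final norm, to which we apply Lemma 3.

*Step 2: find the multiplier.* For $\lambda=e^t$, put

$$y_j(t)=e^{\tau(u_j-t)},\qquad\Omega(t)=\sum_je^{\omega(u_j-t)}.$$

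By the Lagrange conditions, $y(t)$ maximizes $\langle g,\cdot\rangle$ over the Orlicz ball of radius $\Omega(t)$. The function $\ln\Omega$ is decreasing and 2-Lipschitz. At its root $t^*$,

$$\|g\|_*=e^{t^*}\sum_jy_j\phi'(y_j)\in e^{t^*}[2,Q].$$

Hence $|t^*|=O(L)$.

By (9), Lemma 1(c) and one trace, we can evaluate $\ln\Omega(t)$ within $2\eta$ using $O(E+\sqrt{LE})$ products. Bisect until the estimate lies within $3\eta$ of zero. Before that happens, its sign is correct. After $O(E)$ rounds we therefore have $|\ln\Omega(t)|\le5\eta$.

By convexity, the balls of radii $\Omega(t)$ and 1 differ by a factor of at most $e^{5\eta}$. So $e^{-5\eta}y(t)$ satisfies (4). Approximate it from below, within a factor $e^{O(\eta)}$, by (9) and Lemma 1(c). Lemma 3 finishes the proof. ∎

## C PROOF OF THEOREM 2

We use two facts about symmetric norms (Bhatia, 1997). First, if $a,b\ge0$ and the sum of the $k$ largest entries of $a$ is at most that of $b$ for every $k$, then $\|a\|\le\|b\|$. This is Ky Fan dominance. Second, a nonnegative matrix with all row and column sums at most 1 is a contraction.

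Apply Lemma 3. Put $M=\lceil8\sqrt{|J|/\eta}\rceil$ and $\xi=\eta/(nM^2)$.

*Step 1: periodic windows.* Fix a period $T$. For $0\le j<M$, consider

$$\cos\Big(\frac{2\pi u}T-\frac{2\pi j}M\Big)-\frac12\Big(\cos\frac\pi M+\cos\frac{2\pi}M\Big).$$

This is at least $c/M^2$ within distance $T/(2M)$ of $jT/M+T\mathbb Z$. It is at most $-c/M^2$ beyond distance $T/M$. Lemma 1(b,c) gives a polynomial $\chi_j:J\to[0,1]$ that is at least $1-\xi$ on the first set and at most $\xi$ on the second.

Define the $j$th window as $\chi_j\prod_{i<j}(1-\chi_i)$. The windows are nonnegative. Their sum is $1-\prod_j(1-\chi_j)\in[1-\xi,1]$, because the first sets cover $J$.

Let $A_i$ be the windows of period $T_1=4|J|$, and $B_j$ those of period $T_2=8T_1/M$. Together they cost $O(M\log(L/\epsilon))$.

*Step 2: bins.* For $\beta=(i,j)$, put $\pi_\beta=A_iB_j$. We do not form these products. Let $Z_\beta\subset J$ be the set of points within $T_1/M$ of $iT_1/M+T_1\mathbb Z$ and within $T_2/M$ of $jT_2/M+T_2\mathbb Z$. Then $\pi_\beta\le\xi$ off $Z_\beta$, and $\sum_\beta\pi_\beta\in[1-2\xi,1]$.

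Two points of $Z_\beta$ differ by at most $|J|=T_1/4$. The first condition then forces them to be within $2T_1/M=T_2/4$ of each other. The second forces them to be within $2T_2/M\le\eta$.

Choose $t_\beta=e^z$ for some $z\in Z_\beta$, or $t_\beta=0$ if $Z_\beta$ is empty. The counts

$$n_\beta=\sum_l\pi_\beta(u_l)=\langle A_i(Y),B_j(Y)\rangle$$

need no further products. Discard bins with $n_\beta=0$.

*Step 3: the vector problem.* Order the bins by decreasing $t_\beta$. Starting at 0, lay them out in $[0,n]$ as consecutive intervals $I_\beta$ of lengths $n_\beta$. For $1\le k\le n$, put

$$\Theta_{k\beta}=|I_\beta\cap[k-1,k]|,\qquad\hat g_k=\sum_\beta\Theta_{k\beta}t_\beta.$$

Let $x$ be the oracle's answer at $\hat g$, and define

$$c_\beta=\frac1{n_\beta}\sum_k\Theta_{k\beta}x_k\in[0,1],\qquad y_l=\sum_\beta\pi_\beta(u_l)c_\beta.$$

Then $V\mathrm{diag}(y)V^\top=\sum_iA_i(Y)\sum_jc_{ij}B_j(Y)$, which costs $M$ products.

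*Step 4: feasibility.* The map $x\mapsto y$ has entries $\sum_\beta\pi_\beta(u_l)\Theta_{k\beta}/n_\beta$. Its row sums are $\sum_\beta\pi_\beta(u_l)\le1$, and its column sums are $\sum_\beta\Theta_{k\beta}\le1$. Hence $\|y\|\le1$.

*Step 5: value.* The sum $\hat g_1+\dots+\hat g_k$ is the maximum of $\sum_\beta t_\beta m_\beta$ subject to $0\le m_\beta\le n_\beta$ and $\sum_\beta m_\beta\le k$. For any set $X$ of $k$ indices, the choice $m_\beta=\sum_{l\in X}\pi_\beta(u_l)$ is admissible. Thus

$$\hat g_1+\dots+\hat g_k\ge\big(1-(M^2+2)\xi\big)e^{-\eta}\sum_{l\in X}g_l\ge(1-2\eta)\sum_{l\in X}g_l.$$

Ky Fan dominance gives $\|\hat g\|_*\ge(1-2\eta)\|g\|_*$. On the other hand, separating the terms with $u_l\in Z_\beta$ from the rest,

$$\|\hat g\|_*=\langle\hat g,x\rangle=\sum_{l,\beta}\pi_\beta(u_l)t_\beta c_\beta\le e^\eta\langle g,y\rangle+enM^2\xi.$$

Since $nM^2\xi=\eta$ and $\|g\|_*\ge1/3$, condition (4) holds. ∎

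## D PROOFS OF THEOREMS 3 AND 4

### D.1 Two tools

On a square diagonal input, a program with $k$ products outputs $P(G)$ for a polynomial $P$ of cost at most $k$. This holds however its coefficients were chosen.

Each product multiplies two linear combinations of earlier results. So all such $P$ belong to one family with $\Theta(k^2)$ real parameters, and each value $P(s)$ is a polynomial of degree $2^{O(k)}$ in those parameters.

Warren's bound, in the form used by Goldberg & Jerrum (1995), says that $N$ polynomials of degree at most $d$ in $v\le N$ variables realize at most $(8edN/v)^v$ sign patterns. It has the following consequence.

**Lemma 7** (Counting). *If $N$ polynomials of degree $2^{O(k)}$ in these parameters realize at least $2^{N/2}$ sign patterns, then $N=O(k^3)$.*

The second tool shows that a polynomial bounded on most of every scale cannot have a narrow peak at the origin.

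**Lemma 8.** *Let $0<t\le1$ and $\nu(ds)=ds/\max\{|s|,t\}$. Let $H$ be a nonzero real polynomial of degree at most $D$, and put $X=\{s\in[-1,1]:|H(s)|>1\}$. If $\nu(X)\le1/2$, then $\ln|H(x)|\le12Dt$ for $|x|\le t$.*

*Proof.* For real $x$ and $y>0$, the Poisson formula applied to each linear factor of $H$ gives

$$\ln|H(x)|\le\frac1\pi\int_{\mathbb R}\frac{y\ln|H(s)|}{(s-x)^2+y^2}\,ds.$$

Take $y=\max\{|x|,t\}$ and use $s^2+t^2\le3((s-x)^2+y^2)$. This gives

$$\ln^+|H(x)|\le\max\{|x|,t\}\,\mathcal I,\qquad\mathcal I:=\int_{\mathbb R}\frac{\ln^+|H(s)|}{s^2+t^2}\,ds<\infty. \tag{10}$$

By (10), the interval $[-1,1]$ contributes at most $\nu(X)\mathcal I\le\mathcal I/2$ to $\mathcal I$.

The set $X$ has Lebesgue measure at most $1/2$. The Remez inequality then bounds $|H|$ on $[-1,1]$ by the Chebyshev value $T_D(5/3)\le3^D$. Chebyshev's growth bound gives $|H(s)|\le(6|s|)^D$ for $|s|\ge1$ (Borwein & Erdélyi, 1995, §5.1). So $|s|>1$ contributes at most $2D(1+\ln6)\le6D$.

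Hence $\mathcal I\le12D$, and (10) finishes the proof. ∎

### D.2 Proof of Theorem 3

Put $\Lambda=\ln n$ and

$$r=n^{-1/q}\Lambda^8,\qquad t=n^{-1/q}\Lambda^{11/(2-q)}.$$

For large $n$ we have $r\le t\le1$. We may assume that the program uses $k\le\log_2n$ products.

*Step 1: a net.* For each $P$ of cost at most $\log_2n$, define the even polynomial $H_P(s)=(P(s)-P(-s))/(2s)$. By Lemma 7, the sets $\{s\in[t/8,1]:H_P(s)^2>1\}$ form a family of VC dimension $O(\Lambda^3)$.

For any probability measure and any family of VC dimension $d$, some $O((d/\alpha)\log(d/\alpha))$ points meet every member of measure at least $\alpha$ (Haussler & Welzl, 1987). Here $\nu([t/8,1])=O(\Lambda)$. So at most $\Lambda^5$ points $s_i\in[t/8,1]$ meet every member of $\nu$-measure at least $1/8$.

Also $\nu([-t/8,t/8])=1/4$. Therefore any $H_P$ with $|H_P(s_i)|\le1$ for all $i$ satisfies $\nu(X)\le1/2$ in Lemma 8.

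*Step 2: the matrix.* Let $G$ be diagonal, with three blocks:

- $G_0$ contains each of $r$ and $-r$ with multiplicity $\lceil n/4\rceil$.
- $G_1$ contains each of $s_i$ and $-s_i$ with multiplicity $m_i=\lceil s_i^{-q}\rceil$.
- The remaining entries are zero.

The block $G_1$ has size $O(n\Lambda^{-6})$, so the blocks fit. Moreover, $\|G_0\|_{S_q}\ge\Lambda^8/2$ and $\|G_1\|_{S_q}\le4\Lambda^5$.

*Step 3: a successful polynomial has a peak.* Suppose $P(G)$ meets the requirements, and write $H=H_P$. The spectrum of $G$ is symmetric. Replacing $P$ by its odd part $sH(s)$ therefore preserves the inner product and does not increase the norm. Hölder's inequality gives

$$2\lceil n/4\rceil r^2H(r)\ge\Lambda^6/2-4\Lambda^5,\qquad\text{so}\qquad H(r)\ge\tfrac14n^{2/q-1}\Lambda^{-10}.$$

Feasibility gives $m_i^{1/p}s_i|H(s_i)|\le1$, and hence

$$|H(s_i)|\le s_i^{q-2}\le8n^{2/q-1}\Lambda^{-11}\le H(r)/e.$$

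Scalar multiples are free, so Step 1 and Lemma 8 apply to $eH/H(r)$. Evaluating at $r$ gives $1\le12\cdot2^kt$, which is the claimed bound. ∎

### D.3 Proof of Theorem 4

**Part (a).** Let $N=\min\{n,\lfloor\epsilon^{-1/2}/40\rfloor\}$, which we may assume is positive. Put $x_i=i/N$, $a=1/(4N)$ and $h_0(x)=2x-x^2/2$. Let $G=\mathrm{diag}(x_1,\dots,x_N,0,\dots,0)$.

For $b\in\{\pm1\}^N$, put $y_i=h_0(x_i)+ab_i$. Let $h$ interpolate $(0,0)$ and the points $(x_i,y_i)$ linearly, and continue it with its last slope. All slopes lie in $[1/2,5/2]$. Define $\phi$ by $\phi(0)=0$ and $\phi'=h^{-1}$, and set $R=\sum_i\phi(y_i)$.

The even extension of $\phi$ is $\frac25$-strongly convex. So every $z$ with $\sum_i\phi(|z_i|)\le R$ satisfies

$$\tfrac15\|z-y\|_2^2\le\langle x,y-z\rangle.$$

Suppose $P(G)$ is $\epsilon$-steepest, and take $z_i=P(x_i)$. Since $\langle x,y\rangle\le2N$,

$$\|z-y\|_2^2\le10\epsilon N\le a^2N/10.$$

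The sign of $P(x_i)-h_0(x_i)$ therefore equals $b_i$ for all but $N/10$ indices. One sign pattern is this close to at most $2^{N/2}$ vectors $b$. If $k$ products sufficed for every $b$, there would be at least $2^{N/2}$ patterns. Lemma 7 then gives $N=O(k^3)$.

**Part (b).** Apply Lemma 3, and put $\xi=\exp(-(n/\eta)^C)$ with $C$ large. Call a polynomial a *bit* if its values at $u_1,\dots,u_n$ are within $\xi$ of $\{0,1\}$. Lemma 1(b) restores this accuracy from a constant error at cost $O(L)$. In particular, a Boolean gate on bits costs $O(L)$.

*Step 1: quantize.* Draw $u_0$ uniformly from $[\min J-\eta,\min J]$. Put $\zeta_j=(u_j-u_0)/\eta$ and $z_j=\lfloor\zeta_j\rfloor=O(L/\eta)$. With probability at least $1-2\eta$, every $\zeta_j$ is at distance at least $\eta/n$ from the integers. Assume this event.

Binary digit $i$ of $z_j$ equals 1 exactly when $\sin(\pi\zeta_j/2^i)<0$. This sine has magnitude at least $\eta/(n2^i)$. By Lemma 1(b,c), all $O(L)$ digits $b_i$ can be computed as bits at cost $L^{O(1)}$.

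*Step 2: read the histogram.* For exact digits,

$$(n+1)^z=\prod_i\big(1+((n+1)^{2^i}-1)b_i\big).$$

By the choice of $\xi$, the trace of the computed product is within $1/3$ of $\sum_j(n+1)^{z_j}$. The base-$(n+1)$ digits of this integer are the multiplicities of the values $z_j$. We thus know the multiset of numbers $\bar g_j=e^{u_0+\eta z_j}\in[e^{-\eta}g_j,g_j]$. Index them in decreasing order.

*Step 3: merge into few blocks.* The sequence $F(j)=\ln j-\ln\bar g_j$ is increasing, and its range has length $O(L)$. Each level set of $\bar g$ spans an interval of $F$-values. If that interval contains a multiple of $\sqrt\eta$, make the level set a block. Group the other level sets according to the two consecutive multiples between which they lie. This gives $S\le\min\{n,O(L/\sqrt\eta)\}$ consecutive blocks.

Let $\hat g$ be the block average of $\bar g$. The $k$th partial sum changes only when $a\le k<b$ for some grouped block $\{a,\dots,b\}$. It then falls by at most

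$$(b-a)(\bar g_a-\bar g_b)\le2\sqrt\eta\,a\cdot\sqrt\eta\,\bar g_a\le2\eta\sum_{j\le k}\bar g_j.$$

So $\|\hat g\|_*\ge(1-2\eta)\|\bar g\|_*$.

Let $y$ be the block average of the oracle's answer at $\hat g$. Then $\|y\|\le1$ and $\langle\bar g,y\rangle=\|\hat g\|_*$, so (4) holds. It still holds after rounding $y$ down to $O(L)$ binary digits.

*Step 4: look up the answer.* Binary search over the block boundaries computes $y_j$ from $z_j$. It uses $L^{O(1)}$ Boolean gates and $L^{O(1)}$ lookups in tables of $O(S)$ one-bit entries. It remains to perform one lookup at cost $O(S^{1/3}+L)$.

Split the address into three parts $a,b,c\in\{0,\dots,M-1\}$, where $M=O(S^{1/3})$ is a power of two. All indicators $A_a,B_b,C_c$ of their values can be formed from the address bits with $O(M)$ products.

The polynomial $T(x)=4x^3-3x$ maps each of $[-1,-\frac12]$ and $[\frac12,1]$ onto $[-1,1]$. Taking successive preimages, we find numbers $\theta_{ab}$ whose $c$th iterate under $T$ lies in the first or second interval according to entry $(a,b,c)$ of the table. Compute

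$$\theta=\sum_aA_a\sum_b\theta_{ab}B_b,\qquad\text{and then}\qquad\sum_cC_c\,T^{\circ c}(\theta).$$

This costs $O(M)$. The error inherited from the bits is at most $2^{O(M)}\xi<1/4$, so Lemma 1(b) turns the result into the required bit.

The final error in $y$ is $O(\xi)$ per entry, and scaling the output by $1-\eta$ absorbs it. The total cost is $S^{1/3}L^{O(1)}\le\mu L^{O(1)}$. ∎
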